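# OPTIMAL-ORDER LOWER BOUNDS FOR THE BIAS-ONLY TANGENT KERNEL OF RANDOM RESIDUAL NETWORKS ON INCOHERENT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training only the biases of a network makes its Jacobian small enough to store and reuse. The laziness guarantee for this strategy depends on the least eigenvalue of the tangent kernel restricted to the biases, and Anonymous (2027) asks whether eigenvalue lower bounds survive that restriction. We show that they do in residual networks with Gaussian weights, $L$ blocks of $N$ neurons, branch scale $(NL)^{-1/2}$, and any nonlinear Lipschitz activation vanishing at zero. Take $q$ outputs, a residual stream of dimension at least $Cq$, and $n$ i.i.d. unit inputs whose inner products are, with very high probability, polynomially small in $NL$. Once $NL\ge Cq\max\{n,\log^3(NL)\}$, the least eigenvalues of the bias-only kernel and the full kernel are both of order one with high probability. For $n\ge\log^3(NL)$, this number of biases is optimal up to a constant. It may be divided between width and depth in any way, down to one neuron per block. For ReLU, a constant angular separation of the inputs suffices, at a polylogarithmic cost. Under the first set of assumptions, the bound also shows that a sufficiently accurate low-rank Jacobian must have rank linear in $n$.

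## 1 INTRODUCTION

Bias-only fine-tuning, or BitFit (Ben Zaken et al., 2022), trains one parameter per neuron. Anonymous (2027) combines it with *Jacobian replay*, in which a compressed Jacobian is computed once and then substituted for the backward pass. Their Theorem G.7 bounds the drift of the bias Jacobian by a ratio whose denominator is its least nonzero singular value. Their Remark G.9 further assumes that the initial residual lies in the range of that Jacobian. At the end of Appendix G.2, they leave open whether the eigenvalue bounds known for the full tangent kernel hold for the biases alone.

The obstacle is that the biases are spread thinly over the depth. The usual proofs bound the kernel from below by the contribution of one layer. A layer of $N$ neurons has only $N$ biases, so such a proof cannot handle more than $N$ scalar labels. Reaching the parameter count $NL$ requires many singular contributions to add up to a nonsingular one. These contributions are dependent, since each involves the earlier layers through the forward pass and the later layers through the backward pass.

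We avoid analyzing that dependence jointly over the dataset. Instead, we attach to each example a *witness*, a random sign pattern that correlates with the example's bias gradient. Establishing the correlation requires following only one input through the network. Across examples, the witnesses behave like independent fair signs under low-degree polynomial tests. A decoupling argument turns these two facts into an eigenvalue bound.

We make three contributions, all for Gaussian residual networks and i.i.d. inputs: (i) for nearly orthogonal inputs, a lower bound on the bias-only kernel that is optimal up to constants in both the eigenvalue and the number of labels, with a polylogarithmic version for ReLU and separated inputs; (ii) stability of the bound under small, sample-independent changes to each example's Jacobian; and (iii) consequences for replay, which gains a reachability guarantee and a lower bound on its rank.

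### 1.1 Notations

There are $n$ inputs $x_i\in\mathbb R^d$ and $q$ outputs. The network has $M=NL$ hidden neurons, and $m=\min\{d,M\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $Z$ for a standard normal variable.

The bias Jacobian at an input $x$ is $J(x)\in\mathbb R^{q\times M}$. Stacking the blocks $J_i=J(x_i)$ gives $J\in\mathbb R^{nq\times M}$, and the bias-only kernel is $K_b=JJ^\top$. The kernel of all parameters is $K\succeq K_b$.

Unless stated otherwise, positive constants $c,C$ depend only on the Lipschitz constant $\Lambda$ of the activation.

## 2 Related Work

**Least eigenvalues of tangent kernels.** Nguyen et al. (2021) treat deep ReLU networks with one layer of width nearly linear in $n$. Montanari & Zhong (2022) reach the parameter count, up to logarithms, for two-layer networks. The closest result for deep networks is that of Bombari et al. (2022). It assumes fixed depth, a smooth activation, Lipschitz-concentrated data, and more than $n\log^8n$ weights between the last two hidden layers. Du et al. (2019) and Gulcu (2019) treat residual networks with wide layers. These arguments work one layer at a time, so their analogues for biases are confined to $nq\le N$. We reach $nq\asymp NL$, with constants independent of depth.

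**Bias-only training.** Williams et al. (2025) prove universal approximation with random weights and learned biases. Chaudhari & Moura (2026) study one hidden ReLU layer. They show that, while the activation patterns stay fixed, every target can be fitted exactly when the pattern matrix has full row rank. They leave deeper networks to future work.

**Depth as width.** The product of depth and hidden width acts as an effective width in limit theorems for residual-network training (Chizat, 2025; Chaintron et al., 2026). We show that the same product controls the least eigenvalue when the dataset grows proportionally to it.

**Proof ingredients.** Decoupling over random subsets goes back to Bourgain & Tzafriri (1987), and Kaushik et al. (2025) apply decoupling to kernel matrices. High Hermite degrees are a standard source of kernel lower bounds (Oymak & Soltanolkotabi, 2020). Our analysis of the signs borrows moment matching from Diakonikolas et al. (2017) and the low-degree likelihood ratio from the literature surveyed by Kunisky et al. (2019). The matrix inequality of Bandeira et al. (2023) removes a logarithm. Our contribution is to apply these tools to an auxiliary matrix that need only correlate with the Jacobian.

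## 3 Understanding the bias-only kernel of deep residual networks

We first specify the model and state the bounds. We then give the comparison argument on which they rest. The remaining proofs are in Appendices A–D.

### 3.1 The model

Split the neurons $1,\dots,M$ into consecutive blocks $I_1,\dots,I_L$ of size $N$, and let $\ell(k)$ be the block containing $k$. For a unit input $x$, set $h_0=x$ and

$$z_k=\langle w_k,h_{\ell(k)-1}\rangle+b_k,\qquad h_\ell=h_{\ell-1}+\frac1{\sqrt M}\sum_{k\in I_\ell}\sigma(z_k)\,v_k,\qquad f(x)=Ah_L. \tag{1}$$

The activation $\sigma$ is $\Lambda$-Lipschitz with $\sigma(0)=0$. Examples are ReLU, GELU and tanh. The vectors $w_k$, the vectors $\sqrt d\,v_k$, and the $q$ rows of $A$ are independent $\mathcal N(0,I_d)$. Together with $b$, they are the parameters $\theta$ defining $K$.

All Jacobians are evaluated at $b=0$. They exist almost surely, since each $h_\ell$ is almost surely nonzero and each $z_k$ therefore has a density.

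The inputs are i.i.d. unit vectors, independent of the weights. Below, $x$ and $x'$ denote two independent inputs.

### 3.2 Lower bounds at the parameter count

**Theorem 3.1 (Nearly orthogonal inputs).** *Fix $\delta\in(0,1/2]$ and a nonlinear $\sigma$ as above. There are constants $c,C,M_0$, depending only on $\sigma$ and $\delta$, with the following property. Suppose that $M\ge M_0$ and*

$$\mathbb P\big(|\langle x,x'\rangle|>M^{-\delta}\big)\le e^{-\log^3M},\qquad q\le cd,\qquad q\max\{n,\log^3M\}\le cM .$$

*Then, with probability at least $1-1/M$,*

$$c\le\lambda_{\min}(K_b)\le\lambda_{\min}(K)\le C .$$

Freezing every weight therefore costs only a constant factor in the least eigenvalue. The conditions $nq\le cM$ and $q\le cd$ are optimal up to constants, since $K_b$ is singular if $nq>M$ or $q>d$. Nonlinearity is also necessary: for linear $\sigma$, all the blocks $J_i$ coincide.

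The data assumption involves only pairs of inputs. For large $M$, it holds for the uniform distribution on the sphere or on the normalized hypercube whenever $d\ge M^{3\delta}$. Thus $n$ may be any fixed power of $d$.

**Theorem 3.2 (Separated inputs).** *There is an absolute constant $c>0$ with the following property. Let $\sigma$ be ReLU, let $\nu\in(0,1)$, and put $\gamma=\nu/(40\log M)$. Suppose that $\mathbb P(|\langle x,x'\rangle|>1-\nu)\le e^{-\log^3M}$ and*

$$q+\log M\le c\gamma^6d,\qquad (n+\log^3M)\,q\le c\gamma^{24}M. \tag{2}$$

*Then $\lambda_{\min}(K_b)\ge c\gamma^6$ with probability at least $1-1/M$.*

For $q=1$ and fixed $\nu$, this permits $N=1$, $d=\operatorname{polylog}n$ and $L=n\operatorname{polylog}n$. Every layer then has only polylogarithmically many parameters, so a one-layer argument cannot bound even the full kernel.

Both theorems follow from one statement. For a function $\psi$, let $\Gamma_\psi(\rho)=\mathbb E[\psi(Z)\psi(Z')]$, where $Z,Z'$ are jointly standard normal with correlation $\rho$. For $\gamma\in(0,1]$, call $\psi$ a *$\gamma$-probe* if it is 1-Lipschitz, $|\psi|\le1$, and

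$$\mathbb E[\psi(Z)\sigma'(Z)]\ge\gamma,\qquad \mathbb P\big(|\Gamma_\psi(\langle x,x'\rangle)|>M^{-10}\big)\le e^{-\log^3M}. \tag{3}$$

**Theorem 3.3 (General bound and stability).** *There are constants $c,C$, depending only on $\Lambda$, with the following property. Suppose that a $\gamma$-probe exists and that (2) holds. Let $J'(\cdot)$ be any measurable random map from inputs to $q\times M$ matrices such that the weights and $J'(\cdot)$ are jointly independent of the sample. Let $J'$ be the stack of the blocks $J'(x_i)$. With probability at least $1-1/M$, we have $\max_i\|J_i\|\le C$, $\lambda_{\min}(K)\le C$, and*

$$\max_i\|J'(x_i)-J(x_i)\|\le c\gamma^3\quad\Longrightarrow\quad\lambda_{\min}(J'J'^\top)\ge c\gamma^6 .$$

*Taking $J'=J$ gives $\lambda_{\min}(K_b)\ge c\gamma^6$.*

For example, $J'$ may be the bias Jacobian after pretraining on separate data. For fixed $\gamma$, each example's Jacobian may change by a constant, whereas Weyl's inequality would allow only $O(n^{-1/2})$. Such stability is false in general for sample-dependent changes: subtracting the mean from $n$ orthonormal vectors moves each by $n^{-1/2}$ and makes them linearly dependent.

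### 3.3 Comparison with a witness

For $S\subseteq[n]$, a subscript $S$ on a stacked matrix keeps the blocks indexed by $S$.

**Proposition 3.4.** *Let $J_i,Q_i\in\mathbb R^{q\times M}$ be arbitrary matrices with stacks $J,Q$. Suppose that $\|J_i\|\le D$ and $u^\top J_iQ_i^\top u\ge\tau\|u\|^2$ for all $i$ and $u$, where $\tau>0$. Let $P_S$ be the orthogonal projection onto the row space of $J_S$, and put*

$$\Delta^2=\mathbb E_S\|Q_{S^c}P_S\|^2,$$

*where $S$ is a uniformly random subset of $[n]$. If $\Delta\le\tau/(4D)$, then $\lambda_{\min}(JJ^\top)\ge\tau^2/(36\|Q\|^2)$.*

*Proof.* Take a unit vector $u=(u_1,\dots,u_n)\in\mathbb R^{nq}$. Put $a_i=J_i^\top u_i$ and $r_i=Q_i^\top u_i$. Write $a_S,r_S$ for their sums over $S$, and $a,r$ for the full sums. Then

$$\langle a,r\rangle=\sum_i\langle a_i,r_i\rangle+4\,\mathbb E_S\langle a_S,r_{S^c}\rangle .$$

The first sum is at least $\tau$. Since $a_S=P_Sa_S$, we have $|\langle a_S,r_{S^c}\rangle|\le\|a_S\|\,\|Q_{S^c}P_S\|$. Also,

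$$\mathbb E_S\|a_S\|^2=\tfrac14\Big(\|a\|^2+\sum_i\|a_i\|^2\Big)\le\tfrac14(\|a\|+D)^2 .$$

Cauchy–Schwarz gives $\tau\le\|a\|\|Q\|+2\Delta(\|a\|+D)$. Since $2\Delta D\le\tau/2$ and $\Delta\le\|Q\|$, it follows that $\|J^\top u\|=\|a\|\ge\tau/(6\|Q\|)$. □

Given the weights, $P_S$ depends only on the examples in $S$. It is therefore a fixed projection of rank at most $nq$ as far as the other examples are concerned. We need no further information about how the Jacobians of different examples interact.

**The witness.** Let $\psi$ be a $\gamma$-probe. Using fresh independent randomness for each pair $(i,k)$, draw signs $\varepsilon_{ik}\in\{\pm1\}$ with conditional mean $\psi(\langle w_k,x_i\rangle)$. Set $\eta=c_1\gamma^2$ and $\kappa=c_2\gamma^{12}$, for small constants $c_1,c_2$ fixed later, and let $I=\{1,\dots,\lceil\eta M\rceil\}$. Column $k$ of $Q_i$ is

$$\frac{\varepsilon_{ik}\,\alpha_k}{\sqrt M},\qquad\text{where}\qquad\alpha_k=Av_k\,\mathbf 1\{k\in I\}\,\mathbf 1\{\|Av_k\|^2\le q/\kappa\}. \tag{4}$$

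Let $\widetilde Q_i$ be the same matrix without the last indicator. The first condition in (3) makes the witness correlate with $J_i$ (Appendix B). The second makes it nearly orthogonal to any fixed subspace of dimension $nq$ (Appendix C).

## 4 Consequences for Jacobian replay

In this section, constants depend on $\sigma$ and $\delta$. Let $J^{(j)}\in\mathbb R^{n\times M}$ be the slice of $J$ belonging to output $j$. Replay stores a rank-$r$ approximation of each slice.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, the following hold with probability at least $1-1/M$.*

*(a) Every residual $e\in\mathbb R^{nq}$ is reachable: there is a $b$ with $Jb=-e$ and $\|b\|\le C\|e\|$. Gradient flow on $\frac12\|e+Jb\|^2$, started at zero, has residual norm at most $\exp(-ct)\|e\|$ at time $t$.*

*(b) For every $j$ and every matrix $\widehat J$ of rank $r<n$,*

$$\|J^{(j)}-\widehat J\|\ge c,\qquad \|J^{(j)}-\widehat J\|_F^2\ge c\Big(1-\frac rn\Big)\|J^{(j)}\|_F^2 .$$

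*Proof.* For (a), take $b=-J^\top K_b^{-1}e$. The residual of the flow is $\exp(-tK_b)e$.

For (b), $J^{(j)}J^{(j)\top}$ is a principal submatrix of $K_b$, so all $n$ singular values of the slice are at least $c$. Theorem 3.3 gives $\|J^{(j)}\|_F^2\le Cn$. Now apply the Eckart–Young theorem. □

**Laziness.** Theorem G.7 of Anonymous (2027) bounds the relative drift by $\beta_fD_b/\sigma^+_{\min}(J)$, where $\beta_f$ is the Lipschitz constant of the Jacobian and $D_b$ is the bias displacement. In our setting, whenever $\beta_f$ is finite, this is at most $C\beta_fD_b$. Part (a) also establishes the reachability hypothesis of their Remark G.9 for all labels at once.

**Rank.** By part (b), retaining a fraction $\alpha$ of a slice's squared Frobenius norm requires rank at least $n(1-C(1-\alpha))$. Centering the rows lowers this bound by at most one. Beyond a fixed level of accuracy, no choice of reference set or basis can make the stored rank sublinear in $n$.

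**Remark 4.2 (Scope).** Our answer to the open question covers model (1) and the perturbations in Theorem 3.3. It does not cover arbitrary pretrained weights, attention, or normalization layers. We do not bound $\beta_f$, and Corollary 4.1(a) concerns the linearized model. The constants are not optimized, so part (b) does not contradict the small 95% energy ranks measured by Anonymous (2027).

## 5 Conclusions

In Gaussian residual networks on nearly orthogonal i.i.d. inputs, the bias-only kernel matches the full kernel's least eigenvalue up to a constant. This remains true until the labels reach a constant fraction of the total number of biases, however those biases are divided between width and depth. The bound supplies the missing denominator in the laziness guarantee for BitFit and limits how far its Jacobian can be compressed. Whether the constant fraction can be taken arbitrarily close to one in this model is not settled by our argument.

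## A Conventions and Standard Inequalities

In Appendices B and C we assume the hypotheses of Theorem 3.3. Write $c_0$ for the constant in (2). We choose $c_1$ first, then $c_2$, then $c_0$. The constants $C$ do not depend on these choices once they are sufficiently small. Condition (2) forces $M\ge1/c_0$ and implies

$$\zeta:=\sqrt{\frac{q+\log M}{m}}\le\sqrt{c_0}\,\gamma^3,\qquad (n+\log^3M)\,q\le\kappa^2M. \tag{5}$$

"With high probability" (w.h.p.) means with failure probability at most any prescribed fixed power of $1/M$, after adjusting the constants. We use four known inequalities. For the ingredients of (T2) and (T3), see Vershynin (2018).

**(T1)** Let $(H_\ell)$ be a martingale started at zero, with conditionally Gaussian increments whose conditional variances sum to $\mathcal V$. The exponential supermartingale gives

$$\mathbb P\big(\max_\ell|H_\ell|\ge t,\ \mathcal V\le v\big)\le2e^{-t^2/(2v)}.$$

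**(T2)** Let $G$ be a standard Gaussian matrix with $a$ rows, and let $T$ be fixed. By the Chevet–Gordon inequality and Gaussian concentration, outside probability $e^{-t^2/2}$,

$$\|GT\|\le\|T\|_F+(\sqrt a+t)\|T\|.$$

**(T3)** Let $A$ be a $q\times d$ standard Gaussian matrix, and let $B$ be fixed. By the Hanson–Wright inequality and a net, outside probability $2e^{-t}$,

$$\sup_{\|u\|=1}|u^\top ABA^\top u-\operatorname{tr}B|\le C\big(\|B\|_F\sqrt{q+t}+\|B\|(q+t)\big).$$

**(T4)** Let $X_a$ be fixed real matrices with at most $M$ rows and columns. Put

$$R^2=\max\Big\{\Big\|\sum_aX_aX_a^\top\Big\|,\Big\|\sum_aX_a^\top X_a\Big\|\Big\},\qquad v^2=\sup_{\|B\|_F=1}\sum_a\langle X_a,B\rangle^2 .$$

For independent standard Gaussians $g_a$, Bandeira et al. (2023) prove, after self-adjoint dilation, that

$$\mathbb E\Big\|\sum_ag_aX_a\Big\|\le2R+C\sqrt{Rv}\,(\log2M)^{3/4}.$$

This norm is $v$-Lipschitz in $g$. Gaussian concentration, followed by Jensen's inequality in the $|g_a|$, therefore gives the following for independent fair signs $\xi_a$ and $p=2\lceil\log M\rceil$:

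$$\Big(\mathbb E\Big\|\sum_a\xi_aX_a\Big\|^{2p}\Big)^{1/(2p)}\le C\big(R+v\log^{3/2}M\big). \tag{6}$$

## B The Jacobian of a Single Example

Fix a unit input $x$, and let $\mathcal F_\ell$ be generated by the weights of the first $\ell$ blocks. We differentiate in forward mode, so every process below is adapted to this filtration.

**Lemma B.1 (Propagation).** *Let $y_{\ell_0}$ be $\mathcal F_{\ell_0}$-measurable with $\|y_{\ell_0}\|\le1$, and let $u\in\mathbb R^M$ be fixed with $\|u\|\le1$. For $\ell>\ell_0$, suppose that*

$$y_\ell=y_{\ell-1}+\sum_{k\in I_\ell}r_kv_k,\qquad |r_k|\le\frac{\Lambda|\langle w_k,y_{\ell-1}\rangle|}{\sqrt M}+|u_k|,$$

*where $r_k$ is determined by $\mathcal F_{\ell-1}$ and $w_k$.*

*(a) Outside probability $4Me^{-cm}$, we have $\max_\ell\|y_\ell\|\le C$ and $\sum_kr_k^2\le C$.*

*(b) If $u=0$, then w.h.p., for all $\ell\ge\ell_0$,*

$$|\langle y_\ell-y_{\ell_0},y_{\ell_0}\rangle|\le C\zeta,\qquad\|y_\ell-y_{\ell_0}\|^2\le C\Big(\frac{\ell-\ell_0}L+\zeta\Big).$$

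*Proof.* Put $s_\ell^2=\sum_{k\in I_\ell}r_k^2$. The increment $y_\ell-y_{\ell-1}$ equals $s_\ell G_\ell/\sqrt d$, where $G_\ell$ is standard Gaussian given $\mathcal F_{\ell-1}$ and the block's vectors $w_k$.

Let $\hat y_{\ell-1}$ be the direction of $y_{\ell-1}$, or a fixed unit vector if $y_{\ell-1}=0$. The variables $\chi_\ell=\sum_{k\in I_\ell}\langle w_k,\hat y_{\ell-1}\rangle^2$ are independent chi-squares with $N$ degrees of freedom.

*Step 1 (size).* Put $Y_\ell=1+\|y_\ell\|^2$. Outside probability $e^{-cM}+Le^{-cd}$, we have $\sum_\ell\chi_\ell\le2M$ and $\max_\ell\|G_\ell\|^2\le2d$. On that event,

$$\sum_\ell\frac{s_\ell^2}{Y_{\ell-1}}\le\frac{2\Lambda^2}M\sum_\ell\chi_\ell+2\|u\|^2\le C .$$

The inequality $\log(1+t)\le t$ gives

$$\log\frac{Y_\ell}{Y_{\ell-1}}\le\frac{2s_\ell\langle G_\ell,y_{\ell-1}\rangle}{\sqrt d\,Y_{\ell-1}}+\frac{s_\ell^2\|G_\ell\|^2}{d\,Y_{\ell-1}} .$$

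On the same event, the second terms sum to at most $C$. The first terms are conditionally Gaussian martingale increments whose variances sum to at most $C/d$ there. By (T1), their partial sums stay below 1 outside a further probability $2e^{-cd}$. Thus $Y_\ell\le C$ for all $\ell$, and then $\sum_\ell s_\ell^2\le C$.

*Step 2 (displacement).* Let $u=0$. By the chi-square tail bound, w.h.p. $\sum_{j=\ell_0+1}^\ell\chi_j\le2N(\ell-\ell_0)+C\log M$ for all $\ell$. Together with (a), this yields

$$\sum_{j=\ell_0+1}^\ell s_j^2\le C\Big(\frac{\ell-\ell_0}L+\zeta\Big).$$

Now expand:

$$\|y_\ell-y_{\ell_0}\|^2=\sum_{j=\ell_0+1}^\ell\frac{2s_j\langle G_j,y_{j-1}-y_{\ell_0}\rangle}{\sqrt d}+\sum_{j=\ell_0+1}^\ell\frac{s_j^2\|G_j\|^2}d .$$

The second sum is at most $2\sum_js_j^2$. The first sum and $\langle y_\ell-y_{\ell_0},y_{\ell_0}\rangle$ are martingales as in (T1), with total variance at most $C/d$ on the event in (a). Both are therefore at most $C\sqrt{\log M/d}\le C\zeta$ in absolute value, w.h.p. □

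**Lemma B.2 (Size and correlation).** *Let $\widetilde Q$ be the untruncated witness of $x$, and put $\tau=c_1\gamma^3/16$. W.h.p., $\|J(x)\|\le C$, $\|\nabla_\theta f_1(x)\|\le C$, and*

$$u^\top J(x)\widetilde Q^\top u\ge2\tau\qquad\text{for every unit }u\in\mathbb R^q .$$

*Proof.* Let $\Phi_\ell=\partial h_L/\partial h_\ell$ and $t_k=\Phi_{\ell(k)}v_k$. Column $k$ of $J(x)$ is $M^{-1/2}\sigma'(z_k)At_k$. Write $T=[t_1\cdots t_M]$ and $V=[v_1\cdots v_M]$.

*Step 1 (operator norms).* For a fixed unit $u\in\mathbb R^M$, the vector $Tu$ is the endpoint of the process in Lemma B.1 with $y_0=0$ and

$$r_k=M^{-1/2}\sigma'(z_k)\langle w_k,y_{\ell(k)-1}\rangle+u_k .$$

Split the columns of $T$ into $\lceil M/g\rceil$ groups of size at most $g=\lceil c'm\rceil$. Apply Lemma B.1(a) on a $\frac12$-net, of size at most $5^g$, for each group. If $c'$ is small, then w.h.p. every group has operator norm at most $C$. Summing over the groups gives

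$$\|T\|^2\le CM/m,\qquad\|T\|_F^2\le CM. \tag{7}$$

Taking $r_k=u_k$ gives the same bounds for $V$. Taking $u=0$ and placing the net on the starting vector gives $\|\Phi_\ell\|^2\le Cd/m$ and $\|\Phi_\ell\|_F^2\le Cd$ for all $\ell$.

*Step 2 (gradient norms).* The readout $A$ is independent of these matrices. By (T2) and (7), w.h.p.

$$\|J(x)\|\le\Lambda M^{-1/2}\|AT\|\le C(1+\zeta).$$

Likewise, the first row $a$ of $A$ satisfies $\|\Phi_\ell^\top a\|^2\le Cd$ for all $\ell$.

The forward pass satisfies Lemma B.1 with $y_\ell=h_\ell$, $u=0$ and $r_k=M^{-1/2}\sigma(z_k)$. Hence $\|h_\ell\|\le C$ and $\sum_k\sigma(z_k)^2\le CM$. It follows that

$$\|\nabla_\theta f_1\|^2=\sum_kJ(x)_{1k}^2\big(1+\|h_{\ell(k)-1}\|^2\big)+\|h_L\|^2+\frac1{Md}\sum_k\sigma(z_k)^2\|\Phi_{\ell(k)}^\top a\|^2\le C .$$

*Step 3 (reduction to a trace).* Put $\beta_k=\sigma'(z_k)\varepsilon_k$, where $\varepsilon_k$ are the signs attached to $x$. Then

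$$J(x)\widetilde Q^\top=ABA^\top,\qquad B=\frac1M\sum_{k\in I}\beta_kt_kv_k^\top .$$

The matrix $B$ is independent of $A$ and has rank at most $m$. Step 1 gives $\|B\|\le C/m$, so $\|B\|_F\le C/\sqrt m$. By (T3), w.h.p.

$$u^\top ABA^\top u\ge\operatorname{tr}B-C\zeta\qquad\text{for every unit }u\in\mathbb R^q.$$

W.h.p. $\|v_k\|^2=1+O(\zeta)$ for all $k$. Lemma B.1(b), started from $v_k/\|v_k\|$ at block $\ell(k)$, then gives $\langle t_k,v_k\rangle=1+O(\zeta)$ for all $k$. Consequently,

$$\operatorname{tr}B\ge\frac1M\sum_{k\in I}\beta_k-C\zeta .$$

*Step 4 (the trace is positive).* Reveal the triples $(w_k,v_k,\varepsilon_k)$ in order. With $h=h_{\ell(k)-1}$, the conditional mean of $\beta_k$ is

$$\mathbb E_w\big[\sigma'(\langle w,h\rangle)\,\psi(\langle w,x\rangle)\big]\ge\mathbb E\big[(\sigma'\psi)(\|h\|Z)\big]-\Lambda\|h-x\|\ge\gamma-C\|h-x\| .$$

The first inequality holds because $\psi$ is 1-Lipschitz. The second uses $|\sigma'\psi|\le\Lambda$ and the bound $C|s-1|$ on the total variation distance between $\mathcal N(0,s^2)$ and $\mathcal N(0,1)$.

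For $k\in I$ we have $(\ell(k)-1)/L\le\eta$. Lemma B.1(b) therefore gives $\|h-x\|\le C\sqrt{\eta+\zeta}$ w.h.p. If $c_1$ and then $c_0$ are small, all the conditional means with $k\in I$ are at least $\gamma/2$ on this event.

By Azuma's inequality, w.h.p. $\sum_{k\in I}\beta_k$ differs from the sum of its conditional means by at most $C\sqrt{M\log M}\le CM\zeta$. Combining this with Step 3 and (5),

$$u^\top ABA^\top u\ge\frac{\eta\gamma}2-C\zeta\ge\Big(\frac{c_1}2-C\sqrt{c_0}\Big)\gamma^3\ge2\tau .\qquad□$$

## C The Witness Behaves Like a Random Sign Matrix

Given the weights, the pairs consisting of $x_i$ and its signs $(\varepsilon_{ik})_k$ are i.i.d. The signs of one example are dependent through $x_i$, but this dependence has little effect on polynomials of degree $p=2\lceil\log M\rceil$. Write $\mathbb E'$ for expectation over inputs and signs with the weights fixed.

**Lemma C.1 (Comparison with fair signs).** *For weights outside a set of probability $M^{-7}$, the following holds. If $X(\varepsilon)$ is any matrix with at most $M$ rows that depends linearly on the signs, with fixed coefficients, then*

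$$\big(\mathbb E'\|X(\varepsilon)\|^p\big)^{1/p}\le C\big(\mathbb E\|X(\xi)\|^{2p}\big)^{1/(2p)},$$

*where the $\xi_{ik}$ are independent fair signs.*

*Proof.* For $U\subseteq[M]$, define

$$\mu_U=\mathbb E'\prod_{k\in U}\varepsilon_{1k}=\mathbb E_x\prod_{k\in U}\psi(\langle w_k,x\rangle),\qquad H=\sum_{1\le|U|\le p}\mu_U^2 .$$

The $w_k$ are independent, so $\mathbb E\mu_U^2=\mathbb E_{x,x'}\Gamma_\psi(\langle x,x'\rangle)^{|U|}$. By (3) and $|\Gamma_\psi|\le1$,

$$\mathbb EH\le\sum_{j=1}^pM^j\big(M^{-10j}+e^{-\log^3M}\big)\le M^{-8}.$$

Hence $H\le1/M$ outside probability $M^{-7}$. Fix such weights.

Expand a polynomial $F$ of degree at most $p$ in multilinear monomials of the signs. Index the monomials by $(U_1,\dots,U_n)$, where $U_i$ lists the signs used from example $i$. Independence of the examples, Cauchy–Schwarz and Parseval's identity give

$$\mathbb E'F(\varepsilon)=\sum\widehat F(U_1,\dots,U_n)\prod_i\mu_{U_i}\le(1+H)^{n/2}\big(\mathbb EF(\xi)^2\big)^{1/2}\le2\big(\mathbb EF(\xi)^2\big)^{1/2}.$$

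The last step uses $n\le M$. Now take $F=\operatorname{tr}[(XX^\top)^{p/2}]$. This is a polynomial of degree at most $p$, and $\|X\|^p\le F\le M\|X\|^p$. The claim follows because $(2M)^{1/p}\le C$. □

**Lemma C.2 (Projections of the witness).** *For weights outside a set of probability $M^{-6}$, the following hold.*

*(a) For all values of the signs, $\|Q_i\|\le C$ and $\|Q_i-\widetilde Q_i\|\le C\kappa^{1/4}$.*

*(b) We have $(\mathbb E'\|Q\|^p)^{1/p}\le C$. For every fixed $S\subseteq[n]$ and every fixed orthogonal projection $P$ of rank at most $nq$,*

$$\big(\mathbb E'\|Q_SP\|^p\big)^{1/p}\le C\kappa^{1/4}.$$

*Proof.* *Step 1 (small sets of neurons).* W.h.p. $\|A\|\le3\sqrt d$. Condition on such an $A$. For a fixed $U\subseteq[M]$, (T2) gives

$$\|(Av_k)_{k\in U}\|\le3\big(\sqrt q+\sqrt{|U|}+t\big)$$

outside probability $e^{-t^2/2}$.

Put $s=\lceil\kappa M\rceil$. By (5), $s\ge\max\{q,\log^3M\}$. Take $t^2=4s\log(eM/s)$ and a union bound over the at most $(eM/s)^s$ sets of size $s$. Treat $U=[M]$ separately with $t=\sqrt M$. We obtain, w.h.p.,

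$$\max_{|U|\le s}\frac{\|(Av_k)_{k\in U}\|^2}M\le C\kappa\log\frac e\kappa\le C\sqrt\kappa,\qquad\frac{\|AV\|^2}M\le C. \tag{8}$$

The second bound gives $\|Q_i\|\le C$. It also gives $\sum_k\|Av_k\|^2\le CqM$, so the truncation in (4) removes at most $C\kappa M$ columns. These are covered by a bounded number of sets of size $s$, and the first bound completes the proof of (a).

*Step 2 (variance parameters).* For any orthogonal projection $P$, write

$$Q_SP=\sum_{i\in S}\sum_k\varepsilon_{ik}X_{ik},\qquad X_{ik}=M^{-1/2}(e_i\otimes\alpha_k)(Pe_k)^\top .$$

By $\|\alpha_k\|^2\le q/\kappa$ and (5),

$$\Big\|\sum_{i,k}X_{ik}^\top X_{ik}\Big\|\le\frac{nq}{\kappa M}\le\kappa .$$

If $\|B\|_F=1$, then

$$\sum_{i,k}\langle X_{ik},B\rangle^2\le\frac1M\sum_k\|\alpha_k\|^2\|BPe_k\|^2\le\frac q{\kappa M}\le\frac\kappa{\log^3M}.$$

Finally,

$$\Big\|\sum_{i,k}X_{ik}X_{ik}^\top\Big\|\le\frac1M\Big\|\sum_kP_{kk}\,\alpha_k\alpha_k^\top\Big\| .$$

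For $P=I_M$, the right side is at most $C$ by (8). If $\operatorname{rank}P\le nq\le s$, the diagonal of $P$ has entries in $[0,1]$ with sum at most $s$. It is then a convex combination of indicators of sets of size at most $s$, so (8) bounds the right side by $C\sqrt\kappa$.

Inequality (6) and Lemma C.1 now give (b). □

## D Proofs of the Main Theorems

**Proof of Theorem 3.3.** We apply Proposition 3.4 to $J'$ and the witness (4).

*Step 1 (different examples).* Condition on weights satisfying Lemma C.2 and on the map $J'(\cdot)$. For fixed $S$, the projection $P_S$ onto the row space of $J'_S$ has rank at most $nq$. It depends only on the examples in $S$, so it is independent of $Q_{S^c}$. Jensen's inequality and Lemma C.2(b) give

$$\mathbb E'\Delta^p\le\mathbb E_S\,\mathbb E'\|Q_{S^c}P_S\|^p\le(C\kappa^{1/4})^p .$$

By Markov's inequality, after enlarging $C$ by a factor $e^2$, we have $\Delta\le C\kappa^{1/4}$ and $\|Q\|\le C$ outside probability $2e^{-2p}\le2M^{-4}$.

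*Step 2 (single examples).* By a union bound, the conclusions of Lemma B.2 hold for all $n\le M$ inputs outside probability $M^{-4}$. They give $\max_i\|J_i\|\le C$. They also give $\lambda_{\min}(K)\le C$, since $\|\nabla_\theta f_1(x_1)\|^2$ is a diagonal entry of $K$.

Suppose that $\max_i\|J'(x_i)-J_i\|\le c_0\gamma^3$. Then $\|J'(x_i)\|\le D$ for a constant $D$. By Lemma C.2(a), for every unit $u$,

$$u^\top J'(x_i)Q_i^\top u\ge2\tau-C\kappa^{1/4}-Cc_0\gamma^3 .$$

*Step 3 (conclusion).* Recall that $\tau=c_1\gamma^3/16$ and $\kappa^{1/4}=c_2^{1/4}\gamma^3$. Choose $c_2$, and then $c_0$, so that the last display is at least $\tau$ and Step 1 gives $\Delta\le\tau/(4D)$. Proposition 3.4 yields

$$\lambda_{\min}(J'J'^\top)\ge\tau^2/C\ge c_0\gamma^6,$$

after decreasing $c_0$ if necessary. The total failure probability is at most $M^{-6}+3M^{-4}\le1/M$. □

**Proof of Theorem 3.1.** The derivative $\sigma'$ is bounded and not almost everywhere constant, so it does not agree almost everywhere with any polynomial. Put $j_0=\lceil10/\delta\rceil$. The functionals

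$$\psi\mapsto\mathbb E[\psi(Z)\sigma'(Z)],\qquad\psi\mapsto\mathbb E[\psi(Z)Z^j]\quad(0\le j<j_0)$$

are therefore linearly independent on smooth, compactly supported functions. Choose such a $\psi$ on which the first functional is positive and the others vanish. Rescale it so that $|\psi|\le1$, $|\psi'|\le1$, and $\gamma:=\mathbb E[\psi(Z)\sigma'(Z)]\le1$. The number $\gamma$ depends only on $\sigma$ and $\delta$.

The orthonormal Hermite coefficients $\hat\psi_j$ vanish for $j<j_0$. Mehler's formula gives

$$|\Gamma_\psi(\rho)|=\Big|\sum_{j\ge j_0}\hat\psi_j^2\rho^j\Big|\le|\rho|^{j_0}.$$

This is at most $M^{-10}$ when $|\rho|\le M^{-\delta}$, so $\psi$ is a $\gamma$-probe.

It remains to check (2). The matrix $\mathbb E xx^\top$ has trace one, so

$$\frac1d\le\|\mathbb Exx^\top\|_F^2=\mathbb E\langle x,x'\rangle^2\le M^{-2\delta}+e^{-\log^3M}.$$

Thus $d\ge M^{2\delta}/2$ for large $M$. Condition (2) follows once $M_0$ is large and $c$ is small, and Theorem 3.3 applies. □

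**Proof of Theorem 3.2.** Take $\psi(z)=\sin(\omega z)/\omega$ with $\omega^2=10\log M/\nu\ge1$. This function is 1-Lipschitz and bounded by one. For $|\rho|\le1-\nu$,

$$|\Gamma_\psi(\rho)|=\omega^{-2}e^{-\omega^2}\sinh(\omega^2|\rho|)\le e^{-\omega^2\nu}=M^{-10}.$$

Moreover,

$$\int_0^\infty\sin(\omega z)e^{-z^2/2}\,dz=\int_0^\omega e^{-(\omega^2-t^2)/2}\,dt\ge\int_0^\omega e^{-\omega(\omega-t)}\,dt=\frac{1-e^{-\omega^2}}\omega .$$

The first equality holds because both sides solve $F'(\omega)=1-\omega F(\omega)$ with $F(0)=0$. For ReLU, it follows that

$$\mathbb E[\psi(Z)\sigma'(Z)]\ge\frac{1-e^{-1}}{\sqrt{2\pi}\,\omega^2}\ge\frac1{4\omega^2}=\gamma .$$

Hence $\psi$ is a $\gamma$-probe, and Theorem 3.3 applies. □
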